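\documentclass{article}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{indentfirst}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bth}{\boldsymbol\theta}

\begin{document}

\title{Identifiability and Consistency at Any Sampling Period by Varying the Gain of a Continuous-time Controller}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Problem Formulation}

Let a scalar, linear, time-invariant and strictly proper plant $G(p)$ be regulated by a continuous-time controller $C(p)$ with an adjustable gain $\kappa$,
\begin{equation}\label{eq:loop}
\mathcal{S}_\kappa\colon \begin{cases}
 y(t) = G(p)u(t)+v(t)\\
 u(t) = r(t)-\kappa C(p)y(t).
\end{cases}
\end{equation}
Here $p$ is the differentiation operator, $r$ is the reference and $v$ is a disturbance. The gain is known and constant during each data record. It can be set anywhere in an interval $I=[\kappa_-,\kappa_+]$, $0<\kappa_-<\kappa_+$, on which the loop is stable. This interval may be arbitrarily short. The plant and the controller are both unknown, and neither has to be rational or open-loop stable. The signals $r$, $u$ and $y$ are recorded only at $t_k=kh$, where $h>0$ is arbitrary and fixed, and we write $\omega_s=2\pi/h$. The question is whether such records determine $G$, and how accurately.

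For one fixed gain, Pan, Welsh, Gonz\'alez and Rojas~\cite{Pan2021} showed that the closed-loop simplified refined instrumental variable (CLSRIVC) estimator is generically inconsistent, even when the controller and the model order are known and the poles lie below the Nyquist frequency; see also~\cite{Gonzalez2024}. The cause is that $u(t)$ cannot be reconstructed from its samples. The usual remedies remove this cause. One can replace the controller by a digital one~\cite{Pan2021,Gonzalez2024}, let $h$ tend to zero~\cite{Maruta2025}, or use a plant input that is a known multisine~\cite{Gonzalez2021}. Non-parametric methods that reach beyond the Nyquist frequency likewise need an input that is known at a faster rate or in continuous time~\cite{Haren2023,Haren2025,Gonzalez2024b}. A digital controller also has a price. If $u$ comes from a zero-order hold (ZOH), then $G(p)$ and $G(p)+p/((p+1)^2+\omega_s^2)$ give the same samples in every experiment, because the step response of their difference vanishes at every $t_k$.

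This paper shows that the continuous-time loop retains all the information that the digital loop loses, and that varying $\kappa$ reveals it. Under the assumptions listed in Section~\ref{sec:analysis}, we prove the following.
\begin{itemize}
\item The sampled covariances at any infinite set of gains determine $G$ and $C$ at all frequencies, provided that the reference has a non-zero, square integrable covariance function. There is no order bound, Nyquist condition or genericity condition, and the intersample behaviour of every signal, including $r$, may be unknown. For exponentially stable loops, a stationary disturbance with an unknown spectral density can replace the reference (Theorem~\ref{thm:ident}).
\item No finite set of gains has this property, even if the controller and the hold are known. However, with a ZOH reference, almost every pair of gains distinguishes a given rational loop without cancellations from all other rational loops of no greater order (Theorem~\ref{thm:finite}).
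\item Given a known ZOH or first-order hold (FOH), known bounds on the closed-loop frequency responses and steady-state data, $G(i\Omega)$ can be estimated consistently at almost every frequency $\Omega$, above or below the Nyquist frequency. With $N$ samples the error is, in probability, at most
\begin{equation*}
N^{-1/2}\exp\left(\frac{\gamma+o(1)}{2d}\,\frac{\log N}{\log\log N}\right),
\end{equation*}
where $d$ is the roll-off order of $GC$ and $\gamma$ is the explicit constant~\eqref{eq:gamma}. Near a rational loop of relative degree $d$ that meets the bounds with some slack, this is the local minimax rate, including the constant $\gamma/(2d)$ (Theorem~\ref{thm:rate}).
\end{itemize}

Switching between regulators is a classical way of making a discrete-time loop identifiable without excitation~\cite{Soderstrom1976}, and known gain variations serve a similar purpose in~\cite{Woo2026}. In those works the gain variation replaces the excitation, whereas here it also undoes the sampling. The proof of Theorem~\ref{thm:rate} borrows annihilating polynomials from Prony's problem, whose stability for finitely many nodes is studied in~\cite{Batenkov2021}. It also borrows Chebyshev polynomials of slowly growing degree from analytic extrapolation~\cite{Demanet2019}, and the standard two-point method for lower bounds~\cite{Tsybakov2009}.

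To describe the data, let $\kappa_0$ and $\rho$ be the midpoint and the half-length of $I$, and write $\kappa=\kappa_0+\rho\tau$ with $\tau\in[-1,1]$. Define
\begin{equation*}
L:=GC,\qquad X_\kappa:=\frac{\rho L}{1+\kappa L},\qquad Y_\kappa:=\frac{G}{1+\kappa L},\qquad X:=X_{\kappa_0},\qquad Y:=Y_{\kappa_0}.
\end{equation*}
The samples of $x:=\rho(r-u)/\kappa$ are available, and~\eqref{eq:loop} gives
\begin{equation}\label{eq:signals}
x=X_\kappa(p)r+\frac{\rho C(p)}{1+\kappa L(p)}v,\qquad y=Y_\kappa(p)r+\frac{1}{1+\kappa L(p)}v.
\end{equation}
Since $1+\tau X=(1+\kappa L)/(1+\kappa_0L)$, we have
\begin{equation}\label{eq:XY}
X_\kappa=\frac{X}{1+\tau X},\qquad Y_\kappa=\frac{Y}{1+\tau X},\qquad G=\frac{\rho Y}{\rho-\kappa_0X},\qquad C=\frac{X}{\rho Y}.
\end{equation}
It is therefore enough to identify $X$ and $Y$. The aliases of a frequency $\omega$ are denoted by $\omega_l:=\omega+l\omega_s$, $l\in\mathbb{Z}$, and those of $\Omega$ by $\Omega_l$.

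The estimator of $G(i\Omega)$ uses two constants $d\geq1$ and $K\geq 1$, and the normalised frequency response of the hold,
\begin{equation*}
w(\omega)=\frac{1-e^{-i\omega h}}{i\omega h}\quad\text{(ZOH)},\qquad
w(\omega)=\left|\frac{1-e^{-i\omega h}}{i\omega h}\right|^2\quad\text{(FOH)}.
\end{equation*}
Let $M\geq3$ be the smallest integer such that
\begin{equation}\label{eq:M}
\left(M/\log^2M\right)^{dM}\geq\sqrt N,\qquad\text{so that}\qquad M\sim\frac{\log N}{2d\log\log N}.
\end{equation}
Let $\tau_1,\dots,\tau_M$ be the zeros of the Chebyshev polynomial $T_M$. Apply $r(t_k)=\cos(\Omega t_k)$ through the hold, and record $N_0=\lfloor N/M\rfloor$ samples at each gain $\kappa_0+\rho\tau_q$. Correlating the $q$-th record with the instrument $e^{-i\Omega t_k}$ gives
\begin{equation*}
\hat{\mathbf f}_q:=\frac{2}{N_0}\sum_{k=1}^{N_0}\begin{bmatrix}x(t_k)\\y(t_k)\end{bmatrix}e^{-i\Omega t_k}.
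\end{equation*}
These vectors are fitted by the model
\begin{equation}\label{eq:model}
\mathbf f(\tau,\bth):=\sum_{l\in\mathbb Z}\frac{\mathbf a_l}{1+\tau z_l},\qquad
\mathbf a_l:=w(\Omega_l)\begin{bmatrix}z_l\\b_l\end{bmatrix},
\end{equation}
in which $z_l$ and $b_l$ stand for $X(i\Omega_l)$ and $Y(i\Omega_l)$. The parameter $\bth=(z_l,b_l)_{l\in\mathbb Z}$ ranges over the set $\Theta$ of complex sequences with
\begin{equation*}
|z_l|\leq K(1+|\Omega_l|)^{-d},\qquad |b_l|\leq K(1+|\Omega_l|)^{-1},\qquad \min_{\tau\in[-1,1]}|1+\tau z_l|\geq 1/K.
\end{equation*}
This set is compact in the supremum norm, $\sum_l|\mathbf a_l|$ is bounded on it, and $\mathbf f$ is continuous on $[-1,1]\times\Theta$. The estimator is
\begin{equation}\label{eq:estimator}
\hat\bth\in\arg\min_{\bth\in\Theta}\sum_{q=1}^M\big|\hat{\mathbf f}_q-\mathbf f(\tau_q,\bth)\big|^2,\qquad
\hat G_N:=\frac{\rho\hat b_0}{\rho-\kappa_0\hat z_0},
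\end{equation}
where any measurable choice of minimiser is allowed and $\hat G_N:=0$ if the denominator vanishes. No measured signal is interpolated.

\section{Theoretical Analysis}\label{sec:analysis}

Let $\cA$ be the set of Laplace transforms of real impulse responses $g\in L^1(0,\infty)\cap L^2(0,\infty)$. It is a Banach algebra with the norm $\|g\|_1+\|g\|_2$, and its elements are continuous on the imaginary axis and vanish at infinity. Each result below names the assumptions that it needs.

\begin{assumption}\label{A1}
The functions $G$ and $C$ are meromorphic in the open right half-plane and not identically zero. For each $\kappa\in I$, we have $X_\kappa,Y_\kappa\in\cA$ and $C/(1+\kappa L)\in\mathbb R+\cA$.
\end{assumption}

\begin{assumption}\label{A2}
The processes $r$ and $v$ are measurable, have bounded second moments, and have laws that do not depend on $\kappa$. Moreover, $\E\{v(t)r(0)\}=0$ for all $t$, and $R_r(t):=\E\{r(t)r(0)\}$ is a non-zero element of $L^2(\mathbb R)$.
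\end{assumption}

\begin{assumption}\label{A3}
For all $\omega\in\mathbb R$ and $\tau\in[-1,1]$,
\begin{equation*}
|X(i\omega)|\leq K(1+|\omega|)^{-d},\qquad |Y(i\omega)|\leq K(1+|\omega|)^{-1},\qquad |1+\tau X(i\omega)|\geq1/K.
\end{equation*}
\end{assumption}

\begin{assumption}\label{A4}
In each record, the measured samples of $u$ and $y$ differ from their noise-free steady-state values by zero-mean stationary sequences. The spectral densities of these sequences are bounded by a constant that depends neither on the gain nor on the loop.
\end{assumption}

Assumption~\ref{A1} holds for any strictly proper rational plant, possibly with a delay, and any proper rational controller, provided that the loop is internally stable on $I$. Assumption~\ref{A3} then holds for large $K$, with $d$ the relative degree of $L$. Assumption~\ref{A2} covers a stationary sequence with a non-zero bounded spectral density under ZOH, FOH or band-limited interpolation. It also covers stationary continuous-time references with such a density.

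We will repeatedly use the boundary uniqueness theorem: a bounded analytic function in the right half-plane whose boundary values vanish on a set of positive measure is identically zero~\cite[Chapter~2]{Duren1970}. The letter $c$ denotes positive constants that may change from line to line.

Sampling adds up the contributions of all aliases of a frequency. The next two lemmas show that each alias produces its own pole in the variable $\tau$, so that the sum can be taken apart again.

\begin{lemma}\label{lem:poles}
Let $\sum_l|a_l|<\infty$, let $z_l\to0$ as $|l|\to\infty$, and let $1+\tau z_l\neq0$ for all $l$ and $\tau\in[-1,1]$. Let $\tilde a_l$ and $\tilde z_l$ satisfy the same conditions. If
\begin{equation*}
\sum_{l}\frac{a_l}{1+\tau z_l}=\sum_l\frac{\tilde a_l}{1+\tau\tilde z_l}
\end{equation*}
for infinitely many $\tau\in[-1,1]$, then $\sum_{l\colon z_l=z}a_l=\sum_{l\colon\tilde z_l=z}\tilde a_l$ for every $z\neq0$.
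\end{lemma}

\begin{proof}
On a bounded set of complex $\tau$, all but finitely many $l$ satisfy $|\tau z_l|\leq1/2$ and $|\tau\tilde z_l|\leq1/2$. Both sides are therefore meromorphic in $\mathbb C$, with no poles on $[-1,1]$. They agree on a set with an accumulation point in $[-1,1]$, and hence everywhere. The claim follows by comparing residues at $\tau=-1/z$.
\end{proof}

\begin{lemma}\label{lem:sep}
Let $X,\tilde X\in\cA$ with $X\neq0$, and let $l\in\mathbb Z$.
\begin{enumerate}
\item If $X(i\omega)=\tilde X(i\omega_l)$ on a set of positive measure, then $l=0$ and $\tilde X=X$. Also, for almost every $\omega$, the numbers $X(i\omega_j)$, $j\in\mathbb Z$, are non-zero and pairwise distinct.
\item If both impulse responses remain integrable after multiplication by $e^{at}$ for some $a>0$, then $X(i\omega)\neq\overline{\tilde X(i\omega_l)}$ for almost every $\omega$.
\end{enumerate}
\end{lemma}

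\begin{proof}
Let $g$ and $\tilde g$ be the impulse responses. In Statement~1, boundary uniqueness gives $X(s)=\tilde X(s+il\omega_s)$, that is, $g(t)=\tilde g(t)e^{-il\omega_st}$. Both $g$ and $\tilde g$ are real, so $\tilde g(t)\sin(l\omega_st)=0$ almost everywhere. Since $g\neq0$, this forces $l=0$, and then $g=\tilde g$. The second assertion follows by taking $\tilde X=0$ and $\tilde X=X$ and discarding countably many null sets.

In Statement~2, both sides are real-analytic in $\omega$. If they agreed on a set of positive measure, they would agree on $\mathbb R$. They are the Fourier transforms of functions supported in $t\geq0$ and $t\leq0$, respectively, so this would give $g=0$.
\end{proof}

We can now state the identifiability result.

\begin{theorem}\label{thm:ident}
Let $h>0$, and let $\mathcal K$ be any infinite subset of $I$. Let two loops $(G,C)$ and $(\tilde G,\tilde C)$ satisfy Assumption~\ref{A1}, and let them be driven by possibly different signals $(r,v)$ and $(\tilde r,\tilde v)$. Then $G=\tilde G$ and $C=\tilde C$ in each of the following cases.
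\begin{enumerate}
\item Both pairs of signals satisfy Assumption~\ref{A2}, and the two loops have the same values of $\E\{r(t_k)r(0)\}$, $\E\{u(t_k)r(0)\}$ and $\E\{y(t_k)r(0)\}$ for all $k\in\mathbb Z$ and $\kappa\in\mathcal K$.
\item Both references are zero, and $v$ and $\tilde v$ are stationary continuous-time processes with non-zero integrable spectral densities that do not depend on $\kappa$. The functions $X$ and $\tilde X$ are exponentially stable in the sense of Statement~2 of Lemma~\ref{lem:sep}. The two loops have the same values of $\E\{u(t_k)y(0)\}$ and $\E\{y(t_k)y(0)\}$ for all $k\in\mathbb Z$ and $\kappa\in\mathcal K$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may take $\mathcal K$ to be countable. By~\eqref{eq:XY},
\begin{equation}\label{eq:inverse}
(1+\tau X)(1-\tau X_\kappa)=1,
\end{equation}
so $1+\tau X(i\omega)\neq0$ for all $\omega\in\mathbb R$ and $\tau\in[-1,1]$. The same holds for $\tilde X$.

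\emph{Case 1.} Let $\Phi_r\in L^2(\mathbb R)$ be the Fourier transform of $R_r$. By~\eqref{eq:signals}, the covariances of $x(t)$ and $y(t)$ with $r(0)$ are the convolutions of $R_r$ with the impulse responses of $X_\kappa$ and $Y_\kappa$. Parseval's formula gives
\begin{equation*}
\E\left\{\begin{bmatrix}x(t_k)\\y(t_k)\end{bmatrix}r(0)\right\}
=\frac1{2\pi}\int_{\mathbb R}\frac{\Phi_r(\omega)}{1+\tau X(i\omega)}\begin{bmatrix}X(i\omega)\\Y(i\omega)\end{bmatrix}e^{i\omega t_k}\,d\omega .
\end{equation*}
The integrand is integrable by the Cauchy--Schwarz inequality. Up to a constant factor, these numbers are thus the Fourier coefficients of the $\omega_s$-periodic function
\begin{equation}\label{eq:folded}
\sum_{l\in\mathbb Z}\frac{\Phi_r(\omega_l)}{1+\tau X(i\omega_l)}\begin{bmatrix}X(i\omega_l)\\Y(i\omega_l)\end{bmatrix}.
\end{equation}
Consequently, for almost every $\omega$, the numerators in~\eqref{eq:folded} are absolutely summable for both loops, and the two sums agree for all $\kappa\in\mathcal K$.

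Apply Lemma~\ref{lem:poles} to each component with $z=X(i\omega)$. By Lemma~\ref{lem:sep}, for almost every $\omega$ this number is non-zero and occurs in the first loop only for $l=0$. Hence
\begin{equation}\label{eq:residue}
\Phi_r(\omega)\begin{bmatrix}X(i\omega)\\Y(i\omega)\end{bmatrix}
=\sum_{l\colon\tilde X(i\omega_l)=X(i\omega)}\tilde\Phi_r(\omega_l)\begin{bmatrix}\tilde X(i\omega_l)\\ \tilde Y(i\omega_l)\end{bmatrix}.
\end{equation}
The left side is non-zero on a set of positive measure, and there the sum on the right cannot be empty. Some fixed $l$ therefore satisfies $\tilde X(i\omega_l)=X(i\omega)$ on a set of positive measure, and Lemma~\ref{lem:sep} gives $\tilde X=X$. For almost every $\omega$, only the term $l=0$ now remains in~\eqref{eq:residue}. Its first component gives $\tilde\Phi_r=\Phi_r$. Its second component gives $\tilde Y=Y$ on a set of positive measure, and hence identically. The claim follows from~\eqref{eq:XY}.

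\emph{Case 2.} Let $\Phi_v$ be the spectral density of $v$. Put $\Psi(\omega)=|1-\kappa_0X(i\omega)/\rho|^2\Phi_v(\omega)$ and $z_l=X(i\omega_l)$. Since $1-\kappa_0X/\rho=1/(1+\kappa_0L)$, Assumption~\ref{A1} shows that $\Psi$ and $C\Psi$ are integrable. By boundary uniqueness, $\Psi>0$ on a set of positive measure. As in Case~1, for almost every $\omega$ the function
\begin{equation*}
\sum_{l\in\mathbb Z}\frac{\Psi(\omega_l)}{(1+\tau z_l)(1+\tau\bar z_l)}\begin{bmatrix}\rho C(i\omega_l)\\1\end{bmatrix}
\end{equation*}
is the same for both loops at all $\kappa\in\mathcal K$. By the argument of Lemma~\ref{lem:poles}, it is the same meromorphic function of $\tau\in\mathbb C$.

By Lemma~\ref{lem:sep}, for almost every $\omega$ the number $z_0$ differs from $0$, from every $z_l$ with $l\neq0$, from every $\bar z_l$, and from every $\overline{\tilde X(i\omega_l)}$. The residue at $\tau=-1/z_0$ is then
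\begin{equation*}
\frac{\Psi(\omega)}{z_0-\bar z_0}\begin{bmatrix}\rho C(i\omega)\\1\end{bmatrix}.
\end{equation*}
Where $\Psi(\omega)>0$, the second loop must also produce a pole at this point, so $z_0=\tilde X(i\omega_l)$ for some $l$. As before, $\tilde X=X$. Comparing residues now gives $\tilde C=C$ on a set of positive measure. By~\eqref{eq:XY} and boundary uniqueness, $\tilde Y=Y$, and the loops coincide.
\end{proof}

Next, we ask how many gains are needed. Two loops are called \emph{equivalent at $\kappa$} if, with $v=0$, they produce the same samples of $u$ and $y$ for every bounded ZOH reference. This holds exactly when the step responses of their maps $X_\kappa$ and $Y_\kappa$ agree at all $t_k$. A loop is \emph{rational of order $n$} if $G=B/A$ is strictly proper, $C=F/D$ is proper, both fractions of real polynomials are reduced, and $\deg A+\deg D=n$.

\begin{theorem}\label{thm:finite}
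Let $h>0$, and let $(G,C)$ be a rational loop of order $n$ that satisfies Assumption~\ref{A1}, with $AD$ and $BF$ coprime.
\begin{enumerate}
\item For every finite set $\mathcal K\subset I$ there is a plant $\tilde G\neq G$, not necessarily rational, such that $(\tilde G,C)$ satisfies Assumption~\ref{A1} and is equivalent to $(G,C)$ at every $\kappa\in\mathcal K$. It can be chosen with $(\tilde X,\tilde Y)$ arbitrarily close to $(X,Y)$ in $\cA$.
\item For all but countably many $\kappa_1\in I$, and then for all but countably many $\kappa_2\in I$, no other rational loop of order at most $n$ that satisfies Assumption~\ref{A1} is equivalent to $(G,C)$ at both $\kappa_1$ and $\kappa_2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $Q_\kappa:=AD+\kappa BF$, so that $X_\kappa=\rho BF/Q_\kappa$ and $Y_\kappa=BD/Q_\kappa$. The first fraction is reduced, so $Q_\kappa$ is a stable polynomial of degree $n$. The polynomials $Q_\kappa$ for different gains are coprime.

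\emph{Statement 1.} For $\Lambda\in\cA$, put
\begin{equation*}
\tilde X=X(1+sY\Lambda),\qquad \tilde Y=Y(1+sY\Lambda).
\end{equation*}
Both belong to $\cA$, because $sY$ is proper and stable. Through~\eqref{eq:XY} they define a loop with the same controller $C$, whose plant differs from $G$ if $\Lambda\neq0$. By~\eqref{eq:inverse} and the compactness of $[-1,1]$, all the elements $1+\tau\tilde X$ are invertible in $\mathbb R+\cA$ when $\Lambda$ is small. A direct computation gives
\begin{equation}\label{eq:difference}
\frac1s\begin{bmatrix}\tilde X_\kappa-X_\kappa\\ \tilde Y_\kappa-Y_\kappa\end{bmatrix}
=\begin{bmatrix}XY\\Y^2\end{bmatrix}\frac{\Lambda}{(1+\tau X)(1+\tau\tilde X)}.
\end{equation}
The map $C/(1+\kappa L)$ changes by $-\kappa C(\tilde X_\kappa-X_\kappa)/\rho$, which lies in $\cA$ because $CY=X/\rho$. Hence the new loop satisfies Assumption~\ref{A1}.

Let $\mathcal M(\Lambda)$ be the sequence of samples at $t_1,t_2,\dots$ of the inverse Laplace transforms of~\eqref{eq:difference}, stacked over $\kappa\in\mathcal K$. If $C$ is constant, the two rows of~\eqref{eq:difference} are proportional and we keep only the first. We need small non-zero solutions of $\mathcal M(\Lambda)=0$.

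If $g$ is the impulse response of a stable, strictly proper rational function, then
\begin{equation*}
\sum_k|(g*f)(t_k)|\leq\|f\|_1\sup_t\sum_k|g(t_k-t)|\leq c\|f\|_1.
\end{equation*}
Thus $\mathcal M$ is a smooth map from a neighbourhood of $0$ in $\cA$ to a space of vector-valued $\ell^1$ sequences, and $\mathcal M(0)=0$. Its derivative at $0$ sends an input with transform $\Lambda$ to the sampled output of the rational system $\mathbf H(s)$ whose entries are
\begin{equation*}
\frac{XY}{(1+\tau X)^2}=B^2D\,\frac{\rho F}{Q_\kappa^2},\qquad
\frac{Y^2}{(1+\tau X)^2}=B^2D\,\frac{D}{Q_\kappa^2},\qquad\kappa\in\mathcal K.
\end{equation*}
The retained entries are linearly independent. Indeed, suppose that $\sum_\kappa(\alpha_\kappa F+\beta_\kappa D)/Q_\kappa^2=0$. The terms are strictly proper and have pairwise coprime denominators, so each vanishes. If $C$ is not constant, then $F$ and $D$ are independent and $\alpha_\kappa=\beta_\kappa=0$. If $C$ is constant, the $\beta_\kappa$ are absent and $\alpha_\kappa=0$.

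In a controllable realisation of $\mathbf H$, the output matrix therefore has full row rank. Given a vector $\mathbf e$, we can steer the state from zero to a state with output $\mathbf e$ at time $h$, and back to zero at time $2h$. The input can be chosen bounded, supported in $[0,2h]$ and linear in $\mathbf e$. Its sampled output is $(\mathbf e,\mathbf 0,\mathbf 0,\dots)$. Summing shifts of such inputs gives a bounded right inverse of $\mathcal M'(0)$. The kernel of $\mathcal M'(0)$ is non-trivial, since some non-zero bounded input supported in $[0,h]$ returns the state to zero at time $h$. By the implicit function theorem, the zero set of $\mathcal M$ is near $0$ a graph over this kernel. It thus contains arbitrarily small $\Lambda\neq0$.

\emph{Statement 2.} The zeros of $Q_\kappa$ are the solutions of $L(\lambda)=-1/\kappa$. A non-constant rational function is not periodic, so each of the equations $L'(\lambda)=0$ and $L(\lambda)=L(\lambda+il\omega_s)$, $l\neq0$, has finitely many solutions. For all but countably many $\kappa_1$, the zeros $\lambda_1,\dots,\lambda_n$ of $Q_{\kappa_1}$ are therefore simple and the numbers $e^{\lambda_jh}$ are distinct. The step response of $[X_{\kappa_1}\;\;Y_{\kappa_1}]^\top$ is then
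\begin{equation*}
\mathbf c_0+\sum_{j=1}^n\mathbf c_je^{\lambda_jt},\qquad \mathbf c_1,\dots,\mathbf c_n\neq\mathbf 0.
\end{equation*}

Suppose that a rational loop of order at most $n$ gives the same samples. The sequences $k^a\mu^k$, for distinct pairs $(a,\mu)$ with $\mu\neq0$, are linearly independent. Hence its polynomial $\tilde Q_{\kappa_1}$ has a zero in each of the $n$ classes $\lambda_j+i\omega_s\mathbb Z$. These are all of its zeros, and its coefficients $\mathbf c_0,\dots,\mathbf c_n$ are the same as above. Such a loop is thus determined by $n$ integers, so there are only countably many candidates. By Case~1 of Theorem~\ref{thm:ident} with a bounded white ZOH reference, each false candidate is equivalent to $(G,C)$ at only finitely many gains. Any $\kappa_2$ outside the union of these finite sets excludes all of them.
\end{proof}

Theorems~\ref{thm:ident} and~\ref{thm:finite} together show that a subset of $I$ identifies every loop satisfying Assumption~\ref{A1}, from the covariances in Case~1, if and only if it is infinite.

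It remains to analyse the estimator~\eqref{eq:estimator}. The held version of the sequence $e^{i\omega t_k}$ is $e^{i\omega t}$ times a bounded $h$-periodic function with Fourier coefficients $w(\omega_l)$. The Fej\'er means of this function converge boundedly almost everywhere. Hence a system $Z\in\cA$ with $Z(i\omega)=O(1/|\omega|)$, placed between the hold and the sampler, has the frequency response
\begin{equation}\label{eq:hold}
\sum_{l\in\mathbb Z}w(\omega_l)Z(i\omega_l).
\end{equation}
In particular, the noise-free samples of $[x\;\;y]^\top$ in the experiment are $\operatorname{Re}\{\mathbf f(\tau,\bth)e^{i\Omega t_k}\}$, with $z_l=X(i\Omega_l)$ and $b_l=Y(i\Omega_l)$. Assumption~\ref{A3} gives $\bth\in\Theta$.

Fix a loop $(G^*,C^*)$, and mark its quantities with an asterisk. A frequency $\Omega>0$ is called \emph{regular} if $\Omega/\omega_s$ is transcendental, the $z_l^*$ are non-zero and pairwise distinct, the $b_l^*$ are non-zero, and $\kappa_0z_0^*\neq\rho$. By Lemma~\ref{lem:sep} and boundary uniqueness, almost every $\Omega$ is regular. For such a frequency, define $\gamma\geq0$ by
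\begin{equation}\label{eq:gamma}
\cosh\gamma=\frac{|1/z_0^*-1|+|1/z_0^*+1|}{2}
=\frac{|1+\kappa_-L^*(i\Omega)|+|1+\kappa_+L^*(i\Omega)|}{(\kappa_+-\kappa_-)\,|L^*(i\Omega)|}.
\end{equation}
Since $1/z_0^*\notin[-1,1]$, we have $\gamma>0$. Also, $1/z_0^*=\cosh\mu$ for some $\mu$ with real part $\gamma$, and $T_m(\cosh\mu)=\cosh(m\mu)$. Therefore
\begin{equation}\label{eq:cheb}
\sinh(m\gamma)\leq|T_m(\pm1/z_0^*)|\leq e^{m\gamma}.
\end{equation}
Let $\mathcal U_\delta$ be the set of loops that satisfy Assumptions~\ref{A1} and~\ref{A3} and have $|X-X^*|+|Y-Y^*|\leq\delta$ on the imaginary axis, and put
\begin{equation*}
\varepsilon_N(a):=N^{-1/2}\exp\left(\frac{a}{2d}\,\frac{\log N}{\log\log N}\right).
\end{equation*}

\begin{theorem}\label{thm:rate}
Let $h>0$, and let the hold be a known ZOH or FOH. Let $(G^*,C^*)$ satisfy Assumptions~\ref{A1} and~\ref{A3}, let $\Omega$ be regular, and let $\eta>0$.
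\begin{enumerate}
\item Under Assumption~\ref{A4}, there is $\delta>0$ such that the estimator~\eqref{eq:estimator} satisfies
\begin{equation*}
\lim_{N\to\infty}\;\sup_{(G,C)\in\mathcal U_\delta}\mathbb P\left\{|\hat G_N-G(i\Omega)|>\varepsilon_N(\gamma+\eta)\right\}=0.
\end{equation*}
\item Suppose also that $(G^*,C^*)$ is rational, that $L^*$ has relative degree $d$, and that this loop satisfies Assumption~\ref{A3} with a constant smaller than $K$. Let $v=0$, and let the samples of $u$ and $y$ be measured with independent zero-mean Gaussian errors of fixed positive variance. Allow any experiment made of steady-state records with $N$ samples in total. Each record has a gain in $I$ and a known held reference sequence of power at most one, which is sinusoidal or stationary. Its gain, reference and length may depend on the earlier records. Then, for every $\delta>0$, every sequence of such experiments and every sequence of estimators $\check G_N$,
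\begin{equation*}
\liminf_{N\to\infty}\;\sup_{(G,C)\in\mathcal U_\delta}\mathbb P\left\{|\check G_N-G(i\Omega)|>\varepsilon_N(\gamma-\eta)\right\}\geq\frac12.
\end{equation*}
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Statement 1.} Let the data come from a loop in $\mathcal U_\delta$ with parameter $\bth$. All estimates below are uniform over this set. Since $e^{2i\Omega h}\neq1$, the bias of $\hat{\mathbf f}_q$ is $O(1/N_0)$. Its variance is $O(1/N_0)$ by Assumption~\ref{A4}. Thus
\begin{equation*}
\E\sum_{q=1}^M|\hat{\mathbf f}_q-\mathbf f(\tau_q,\bth)|^2\leq cM^2/N.
\end{equation*}
The residual at $\hat\bth$ is no larger than the residual at $\bth$. By the triangle and Markov inequalities, the event
\begin{equation}\label{eq:event}
\max_q|\mathbf f(\tau_q,\hat\bth)-\mathbf f(\tau_q,\bth)|\leq M^2N^{-1/2}
\end{equation}
has probability at least $1-c/M^2$. From now on we work on this event.

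We first show that the aliases receive the correct labels, in the sense that~\eqref{eq:event} forces
\begin{equation}\label{eq:labels}
\sup_l|\hat z_l-z_l|\to0
\end{equation}
uniformly over pairs in $\Theta$. If not, the compactness of $\Theta$ yields a subsequence of pairs that converges to a pair $\bth',\bth''$ with $(z_l')\neq(z_l'')$. The nodes $\tau_q$ become dense in $[-1,1]$, so $\mathbf f(\cdot,\bth')=\mathbf f(\cdot,\bth'')$. Lemma~\ref{lem:poles}, applied to the first component, gives
\begin{equation*}
\sum_{l\colon z_l'=z}w(\Omega_l)=\sum_{l\colon z_l''=z}w(\Omega_l)\qquad\text{for every }z\neq0,
\end{equation*}
and both sums are finite. Up to a common non-zero factor, $w(\Omega_l)$ equals $(\Omega/\omega_s+l)^{-1}$ for the ZOH and $(\Omega/\omega_s+l)^{-2}$ for the FOH. These numbers are linearly independent over $\mathbb Q$, because a non-trivial relation would make $\Omega/\omega_s$ a zero of a non-zero rational function with rational coefficients. The two index sets therefore coincide for every $z\neq0$. This gives $z_l'=z_l''$ for all $l$, a contradiction.

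Choose $\sigma>0$ so that the closed disc of radius $4\sigma$ about $z_0^*$ contains none of the following: $0$, $\rho/\kappa_0$, the $z_l^*$ with $l\neq0$, and the real numbers of modulus at least one. Let $\mathcal D$ be the concentric closed disc of radius $\sigma$. Take $\delta\leq\sigma/2$ so small that replacing $z_0^*$ by $z_0$ in~\eqref{eq:gamma} increases $\gamma$ by at most $\eta/2$. By~\eqref{eq:labels}, for large $N$ the points $z_0$ and $\hat z_0$ lie in $\mathcal D$, while all $z_l$ and $\hat z_l$ with $l\neq0$ are at distance at least $2\sigma$ from $\mathcal D$.

Next, we combine the $M$ records so as to suppress every alias except $l=0$. Let $P(z)=\prod_{a=1}^j(z-\xi_a)$ with $j<M$ and $|\xi_a|\leq K$, and define
\begin{equation}\label{eq:psi}
\psi_P(z):=\frac{z^{M-1-j}P(z)}{2^{M-1}\prod_{q=1}^M(1+\tau_qz)}=\frac{z^{-1-j}P(z)}{T_M(1/z)}.
\end{equation}
With $\zeta=1/z$, this equals $\zeta\prod_a(1-\xi_a\zeta)/T_M(\zeta)$. The zeros of $T_M$ are the points $-\tau_q$, so a partial fraction expansion in $\zeta$ gives
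\begin{equation*}
\psi_P(z)=\sum_{q=1}^M\frac{c_q}{1+\tau_qz},\qquad c_q=\frac{\prod_a(1+\xi_a\tau_q)}{T_M'(-\tau_q)}.
\end{equation*}
Since $|T_M'|\geq M$ at these zeros, $\sum_q|c_q|\leq(1+K)^j$. By~\eqref{eq:model} and~\eqref{eq:event},
\begin{equation}\label{eq:tested}
\left|\sum_l\mathbf a_l\psi_P(z_l)-\sum_l\hat{\mathbf a}_l\psi_P(\hat z_l)\right|\leq(1+K)^jM^2N^{-1/2}.
\end{equation}

Let $J=\lfloor M/\log M\rfloor$, so that $4J+2<M$ for large $N$. We use the two polynomials
\begin{equation*}
P_0(z)=\prod_{0<|l|\leq J}(z-z_l)(z-\hat z_l),\qquad P_1(z)=(z-\hat z_0)P_0(z),
\end{equation*}
and write $\psi_0$ and $\psi_1$ for the corresponding functions~\eqref{eq:psi}. For both, the terms with $0<|l|\leq J$ vanish in~\eqref{eq:tested}. If $z$ is $z_l$ or $\hat z_l$ with $|l|>J$, then $|z|\leq cJ^{-d}\leq1$ and $|1+\tau_qz|\geq1/K$. Hence
\begin{equation*}
|\psi_P(z)|\leq c^MJ^{-d(M-4J-2)}=e^{O(M)}\left(\frac{M}{\log M}\right)^{-dM}\leq\left(\frac{M}{\log^2M}\right)^{-dM}\leq N^{-1/2}
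\end{equation*}
for large $N$, where we used $J\log J=O(M)$ and~\eqref{eq:M}. Since $\sum_l|\mathbf a_l|$ is bounded on $\Theta$ and $J=o(M)$, we obtain
\begin{equation}\label{eq:isolated}
|\mathbf a_0\psi_P(z_0)-\hat{\mathbf a}_0\psi_P(\hat z_0)|\leq N^{-1/2}e^{o(M)},\qquad P\in\{P_0,P_1\}.
\end{equation}
On the other hand, the second form in~\eqref{eq:psi} and the bound~\eqref{eq:cheb}, applied at $z_0$, give
\begin{equation}\label{eq:peak}
|\psi_0(z_0)|\geq K^{-1-4J}(2\sigma)^{4J}e^{-(\gamma+\eta/2)M}=e^{-(\gamma+\eta/2)M+o(M)}.
\end{equation}

Now, $\psi_1(z)=(z-\hat z_0)\psi_0(z)/z$. For $P=P_1$, the first component of the vector in~\eqref{eq:isolated} is therefore $w(\Omega)(z_0-\hat z_0)\psi_0(z_0)$. By~\eqref{eq:peak},
\begin{equation}\label{eq:zerror}
|\hat z_0-z_0|\leq N^{-1/2}e^{(\gamma+\eta/2)M+o(M)}.
\end{equation}
The function $\psi_0$ has at most $2M$ finite zeros and poles, all at distance at least $2\sigma$ from $\mathcal D$. Thus $|\psi_0'/\psi_0|\leq M/\sigma$ on $\mathcal D$. Since $M|\hat z_0-z_0|\to0$ by~\eqref{eq:zerror}, it follows that
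\begin{equation*}
|\psi_0(\hat z_0)/\psi_0(z_0)-1|\leq cM|\hat z_0-z_0|.
\end{equation*}
For $P=P_0$, the second component in~\eqref{eq:isolated} is $w(\Omega)(b_0\psi_0(z_0)-\hat b_0\psi_0(\hat z_0))$. Dividing by $\psi_0(z_0)$ shows that $|\hat b_0-b_0|$ also obeys a bound of the form~\eqref{eq:zerror}. Finally, $\rho b/(\rho-\kappa_0z)$ is Lipschitz on $\{z\in\mathcal D,\,|b|\leq K\}$. Statement~1 now follows from~\eqref{eq:M}.

\emph{Statement 2.} We construct a second loop whose data cannot be distinguished from those of $(G^*,C^*)$. In this part, $X$, $Y$, $z_l$ and $b_l$ refer to the starred loop. Let $m$ be the largest integer with $(m\log m)^{dm}\leq\sqrt N$. Then $m\sim\log N/(2d\log\log N)$. As $z_0,\dots,z_m$ are distinct and non-zero,
\begin{equation}\label{eq:extremal}
\frac{T_m(\tau)}{\prod_{l=0}^m(1+\tau z_l)}=\sum_{l=0}^m\frac{\alpha_l}{1+\tau z_l},\qquad
\alpha_l=\frac{z_l^mT_m(-1/z_l)}{\prod_{0\leq j\leq m,\,j\neq l}(z_l-z_j)}.
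\end{equation}
On $[-1,1]$ we have $|T_m|\leq1$ and $|1+\tau z_l|\geq\max(1/K,1-|z_l|)$. Since $z_l\to0$, the function~\eqref{eq:extremal} is bounded there by $e^{o(m)}$. Likewise $\prod_{j=1}^m|1-z_j/z_0|\leq e^{o(m)}$, so~\eqref{eq:cheb} gives
\begin{equation}\label{eq:alpha0}
|\alpha_0|\geq e^{\gamma m+o(m)}.
\end{equation}

We also need an upper bound on all the $\alpha_l$. The function $X$ is rational with relative degree $d$, so
\begin{equation*}
\frac{\mathrm d}{\mathrm d\omega}X(i\omega)=\beta\omega^{-d-1}(1+O(1/\omega))
\end{equation*}
for some $\beta\neq0$. Integrating from $\Omega_j$ to $\Omega_l$ gives
\begin{equation}\label{eq:gaps}
|z_l-z_j|\geq c\,(l-j)\,m^{-d-1}
\end{equation}
for $l_0\leq j<l\leq m$, where $l_0$ is fixed. The bound also holds for $0\leq j<l_0$, because each of these finitely many $z_j$ is at a positive distance from the set of all other $z_l$. We have $l!\,(m-l)!\geq m!/2^m\geq(m/2e)^m$ and $|z_l^mT_m(-1/z_l)|\leq(2+2K)^m$. With~\eqref{eq:gaps}, these give
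\begin{equation}\label{eq:alphal}
|\alpha_l|\leq c^mm^{dm},\qquad 0\leq l\leq m.
\end{equation}

Put
\begin{equation*}
\Delta_l:=N^{-1/2}e^{-\eta m/2}\frac{\alpha_l}{w(\Omega_l)b_l}\quad\text{for }0\leq l\leq m,\qquad\Delta_l:=0\quad\text{otherwise}.
\end{equation*}
Since $Y$ is rational and no $b_l$ vanishes, $1/|w(\Omega_l)b_l|$ grows at most polynomially in $l$. By~\eqref{eq:alphal} and the choice of $m$,
\begin{equation}\label{eq:small}
\sum_l|\Delta_l|\leq c^m(\log m)^{-dm}\to0.
\end{equation}

These values can be interpolated by a small causal filter. As $e^{-i\Omega h}$ is not real, there are unique real functions $g_1$ and $g_2$ on $[0,h)$ with
\begin{equation*}
g_1(t)+e^{-i\Omega h}g_2(t)=\frac1h\sum_l\Delta_le^{i\Omega_lt}.
\end{equation*}
Let $\Delta\in\cA$ have the impulse response $g_1(t)$ on $[0,h)$, $g_2(t-h)$ on $[h,2h)$, and zero afterwards. The functions $e^{i\Omega_lt}$ are orthogonal on $[0,h)$, so $\Delta(i\Omega_l)=\Delta_l$ for every $l\in\mathbb Z$. By~\eqref{eq:small}, $\Delta\to0$ in $\cA$. The function
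\begin{equation*}
e_\tau(\omega):=\sum_{l\in\mathbb Z}\frac{w(\omega_l)Y(i\omega_l)\Delta(i\omega_l)}{1+\tau X(i\omega_l)}
\end{equation*}
is continuous in $(\tau,\omega)$, has period $\omega_s$, and satisfies $e_\tau(-\omega)=\overline{e_\tau(\omega)}$. By~\eqref{eq:extremal},
\begin{equation*}
\sup_{\tau\in[-1,1]}|e_\tau(\pm\Omega)|\leq N^{-1/2}e^{-\eta m/2+o(m)}=o(N^{-1/2}).
\end{equation*}

To hide the perturbation at the remaining frequencies as well, let
\begin{equation*}
W_\nu(s):=\frac2\nu\sum_{k=0}^{\nu-1}\cos(\Omega t_k)e^{-st_k}.
\end{equation*}
On the imaginary axis, $W_\nu$ is bounded by $2$ and has period $\omega_s$. Multiplication by $W_\nu$ has norm at most $2$ on $\cA$. As $\nu\to\infty$, we have $W_\nu(i\Omega)\to1$, while $W_\nu(i\omega)\to0$ uniformly at any fixed positive distance from $\pm\Omega+\omega_s\mathbb Z$. We can therefore choose $\nu=\nu(N)$ so that
\begin{equation}\label{eq:hidden}
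|W_\nu(i\Omega)|\geq\frac12,\qquad\sup_{\tau,\omega}|W_\nu(i\omega)e_\tau(\omega)|=o(N^{-1/2}).
\end{equation}

The second loop is
\begin{equation*}
\tilde G=G^*(1+W_\nu\Delta),\qquad\tilde C=C^*/(1+W_\nu\Delta).
\end{equation*}
It has $\tilde X=X$ and $\tilde Y=Y(1+W_\nu\Delta)$. Since $W_\nu\Delta\to0$ in $\cA$, it satisfies Assumption~\ref{A1} for large $N$. The slack in Assumption~\ref{A3} then places it in $\mathcal U_\delta$. Since $G^*(i\Omega)\neq0$, the bounds~\eqref{eq:alpha0} and~\eqref{eq:hidden} give
\begin{equation}\label{eq:apart}
|\tilde G(i\Omega)-G^*(i\Omega)|\geq N^{-1/2}e^{(\gamma-\eta/2)m+o(m)}>2\varepsilon_N(\gamma-\eta)
\end{equation}
for large $N$.

The two loops have the same noise-free samples of $u$. By~\eqref{eq:hold}, their noise-free samples of $y$ differ by the reference sequence passed through a filter with frequency response $W_\nu e_\tau$. By~\eqref{eq:hidden}, each sample of this difference has mean square $o(1/N)$, uniformly over the permitted gains and references. Given the earlier records, the Kullback--Leibler divergence contributed by a record is the sum of these mean squares divided by twice the noise variance. By the chain rule, the divergence between the two laws of the whole experiment is $o(1)$. By Pinsker's inequality, their total variation distance also tends to zero.

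In view of~\eqref{eq:apart}, no estimate is within $\varepsilon_N(\gamma-\eta)$ of both $G^*(i\Omega)$ and $\tilde G(i\Omega)$. The two error probabilities therefore sum to at least $1-o(1)$, which proves Statement~2.
\end{proof}

For the parametric problem studied in~\cite{Pan2021}, with a strictly proper plant, Theorem~\ref{thm:rate} has the following consequence.

\begin{corollary}\label{cor:param}
Suppose that Assumptions~\ref{A1}, \ref{A3} and~\ref{A4} hold and that the hold is a known ZOH or FOH. Let $G^*=B^*/A^*$ be reduced, with $A^*$ monic of known degree $n>\deg B^*$. Compute~\eqref{eq:estimator} at $n$ distinct regular frequencies $\Omega^{(j)}$, and solve
\begin{equation*}
A(i\Omega^{(j)})\hat G_N^{(j)}=B(i\Omega^{(j)}),\qquad j=1,\dots,n,
\end{equation*}
for real polynomials with $A$ monic of degree $n$ and $\deg B<n$. Then the solution is unique with probability tending to one, and its coefficient error is $O_{\mathbb P}(N^{-1/2+\eta})$ for every $\eta>0$. This holds for every $h>0$, with the controller unknown and possibly of infinite order.
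\end{corollary}

\begin{proof}
These are $2n$ real linear equations in $2n$ unknowns. With the exact values $G^*(i\Omega^{(j)})$, a solution $(A_1,B_1)$ of the homogeneous equations has $\deg A_1<n$ and $\deg B_1<n$. The polynomial $A_1B^*-B_1A^*$ has degree below $2n$ and vanishes at the $2n$ points $\pm i\Omega^{(j)}$, so it is zero. Coprimeness gives $A_1=B_1=0$. The solution is thus a smooth function of the $n$ estimates near their true values, and Statement~1 of Theorem~\ref{thm:rate} applies.
\end{proof}

The CLSRIVC estimator fails because a continuous-time loop acts separately on each alias of the reference, so that closing the loop and sampling do not commute. The same fact gives each alias its own critical gain $-1/L(i\omega_l)$, and this is what makes the plant identifiable at all frequencies.

The results have limits. Theorem~\ref{thm:ident} concerns identifiability only, and the estimator has been analysed only for a known hold and a global minimiser in~\eqref{eq:estimator}. Its rate is $N^{-1/2+o(1)}$, but the exponent approaches $-1/2$ very slowly. The constant~\eqref{eq:gamma} grows as the gain interval shrinks or $|L^*(i\Omega)|$ becomes small, and Statement~2 of Theorem~\ref{thm:rate} shows that this loss cannot be avoided in the non-parametric class.

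\end{document}
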